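\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\EFo}{\mathrm{EF}1}
\newcommand{\IEFo}{\mathrm{IEF}1}
\newcommand{\XEFo}{\mathrm{XEF}1}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\fPO}{\mathrm{fPO}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ub}{\overline{u}}
\newcommand{\ul}{\underline{u}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Monotone, Fair, and Efficient Allocation of Indivisible\\ Mixed Manna When the Goods Outweigh the Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

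\begin{document}
\maketitle

\begin{abstract}
Barman and Verma proved that indivisible mixed manna with additive valuations always has an allocation that is introspectively envy-free up to one item ($\IEFo$) and fractionally Pareto efficient ($\fPO$). They obtain welfare weights from the KKM theorem and then work with a min--max price threshold at those weights. We ask whether these weights are canonical, and what happens if the threshold is instead minimized over all weights.

Call an instance \emph{solvent} if some fractional allocation gives every agent nonnegative value. This covers all goods instances, and all mixed instances in which no agent values the whole manna negatively. We prove that, in the non-degenerate perturbation of a solvent instance, the KKM point is unique and is the unique minimizer of the threshold. This yields an $\IEFo$ and $\fPO$ rule for solvent instances, with arbitrary entitlements, that has two further properties.

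First, the rule is \emph{monotone up to one item}. Suppose that any number of goods are added or chores are removed, or that agents leave and no chore remains. Then every remaining agent can recover her former value by adding or removing one item. Maximum Nash welfare admits no such bound, even for goods. Second, for rational data the rule is computable in \emph{polynomial time}, using the recent algorithm for $\EFo$ and $\fPO$ allocations of goods as a subroutine. Without solvency, the first property is impossible and the computational problem is known to be PPAD-hard. For goods, a mirrored rule gives both properties together with $\EFo$ and $\fPO$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

For divisible goods, the competitive rule offers more than an envy-free and efficient allocation. Its utilities are unique and can be computed in polynomial time. They also respond correctly to change: nobody is hurt when resources are added or when another agent leaves \cite{SS19}. Bogomolnaia, Moulin, Sandomirskiy, and Yanovskaya \cite{BMSY17} showed that, for divisible mixed manna, the behavior of the rule depends on whether the goods outweigh the chores. If they do, the competitive utilities are still unique. If they do not, there may be many equilibria.

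For indivisible items with additive valuations, existence is now well understood. Allocations that are envy-free up to one item ($\EFo$) and fractionally Pareto efficient ($\fPO$) exist for goods \cite{BKV18} and for chores \cite{Mah26}, but not always for mixed manna \cite{MS26}. Barman and Verma \cite{BV25} restored existence with \emph{introspective} envy-freeness up to one item ($\IEFo$), under which an agent may add one item to her own bundle or remove one from it.

The other properties of the competitive rule are less well understood in the discrete setting. For goods, maximum Nash welfare is neither resource- nor population-monotone \cite{CSS21}. The divisor picking sequences satisfy both axioms \cite{CSS21}, but they need not be efficient. On the computational side, an $\EFo$ and $\fPO$ allocation can be found in polynomial time for goods \cite{DIM26}, whereas the problem is PPAD-complete for chores \cite{Sha26}. We know of no polynomial-time algorithm for $\IEFo$ and $\fPO$ on a broad class of instances with goods, chores, and arbitrarily many agents.

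We approach both issues through a question about the proof in \cite{BV25}. That proof uses the Knaster--Kuratowski--Mazurkiewicz (KKM) theorem to find weights $w^*$ at which each agent has the most expensive bundle in some welfare-maximizing allocation. It then defines a threshold $\tau$, the least possible price of the most expensive bundle at $w^*$. The threshold makes sense at every weight vector, although it is used only at $w^*$.
\begin{quote}
\emph{Is the KKM point unique? What does one obtain by minimizing $\tau$ over all weights?}
\end{quote}
The answer follows the dividing line of \cite{BMSY17}. Call an instance \emph{solvent} if some fractional allocation gives every agent nonnegative value. These are the instances that are not ``negative'' in the sense of \cite{BMSY17}, and a linear program recognizes them. A solvent instance may contain arbitrarily many chores, and each of its integral allocations may leave some agent with negative value.

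\subsection{Our Results}

Valuations are additive throughout, and agents may have arbitrary positive entitlements.

\begin{itemize}
\item Consider a non-degenerate instance in which some fractional allocation gives every agent positive value. It has exactly one KKM point up to scaling, and this point is the unique minimizer of $\tau$ over the open simplex (Theorem~\ref{thm:unique}). In particular, for a solvent input, the KKM sets of \cite{BV25} meet in a single point (Corollary~\ref{cor:bv}).

\item {\bf Main Result.} On solvent instances there is an $\IEFo$ and $\fPO$ rule that is monotone up to one item (Theorem~\ref{thm:main}). The guarantee covers adding goods, removing chores, and removing agents when no chore remains. The error stays at one item however many changes are made. For rational data, computing the rule reduces in polynomial time to finding $\EFo$ and $\fPO$ allocations of goods. By \cite{DIM26}, the rule is therefore computable in polynomial time (Corollary~\ref{cor:poly}).

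\item If some fractional allocation gives every agent positive value, the same rule gives each agent her competitive utility up to one item. No $\EFo$ rule can do this, even for goods (Proposition~\ref{prop:ce}).

\item For goods alone, there is a polynomial-time rule that is (weighted) $\EFo$, $\fPO$, and resource- and population-monotone up to one good (Theorem~\ref{thm:goods}). Its running time also relies on \cite{DIM26}. By contrast, maximum Nash welfare is not monotone up to any fixed number of goods (Proposition~\ref{prop:mnw}).
\end{itemize}

Barman and Verma ask for pseudo-polynomial algorithms for mixed manna. Corollary~\ref{cor:poly} gives a polynomial one for all solvent instances, and on insolvent instances the problem is PPAD-hard \cite{Sha26}. Uniqueness and monotonicity also fail without solvency (Section~\ref{sec:limits}).

\subsection{Our Techniques}

\noindent{\bf Comparing Weight Vectors.}
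Scale the weights so that the threshold is one. A KKM point then has two properties. Some optimal allocation keeps \emph{all} agents within budget, and \emph{each} agent reaches her budget in some optimal allocation. We show that every vector with the first property lies coordinatewise below every vector with the second. The proof is a walk in the price graph, which is a forest. Uniqueness follows, and so does monotonicity, since the KKM point is the greatest vector with the first property. Conitzer et al.~\cite{CKP22} used greatest budget-feasible weights to obtain uniqueness and monotonicity for divisible goods, and we borrow that idea.

\medskip
\noindent{\bf Computing the Weights.}
The KKM point is also the least vector with the second property, which is a separate condition on each agent. After budgets are rounded to a short list, that condition becomes a small system of inequalities involving order statistics. We decide such systems with the algorithm for goods, and we refine the lists one bit at a time. Once the weights are known, a shortened form of the augmenting tree argument of \cite{BV25} produces the allocation.

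\subsection{Additional Related Work}

\noindent{\bf Fairness and Efficiency for Mixed Manna.}
The KKM approach to indivisible items was developed in \cite{IM25,BHSS25,Mah26}. Lin et al.~\cite{LLTZ26} use it to combine $\fPO$ with weighted envy-freeness up to one transfer. Shah \cite{Sha26} reports that $\IEFo$ and its extrospective counterpart $\XEFo$ can be achieved together with $\fPO$, in polynomial time for a fixed number of agents. He shows that the general problem is PPAD-complete. For the weaker notion of proportionality up to one item, an $\fPO$ allocation of any mixed manna can be found in polynomial time \cite{AMS20}.

\medskip
\noindent{\bf Rounding Equilibria.}
Barman and Krishnamurthy \cite{BK19} round a competitive equilibrium of goods to an $\fPO$ allocation in which envy disappears after one addition \emph{and} one removal. Our rule stays within one item of the competitive utilities while needing only one such change.

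\medskip
\noindent{\bf Monotonicity.}
Chakraborty, Schmidt-Kraepelin, and Suksompong \cite{CSS21} study exact monotonicity for additive goods. Suksompong and Teh \cite{ST23} obtain exactly monotone rules for matroid-rank valuations.

\section{Preliminaries}

\noindent{\bf Instances.}
An instance $\calI=\langle N,M,\{v_i\}_{i\in N},e\rangle$ has $n$ agents, $m$ indivisible items, additive real valuations $v_i$, and entitlements $e_i>0$. Agents and items are labeled by positive integers, written in unary, and keep their labels when an instance is modified. We call an item a \emph{good} if some agent values it positively, a \emph{chore} if all agents value it negatively, and \emph{neutral} otherwise. In a \emph{goods instance}, all values are nonnegative.

An allocation $\calA=(A_i)_{i\in N}$ partitions $M$. A fractional allocation may split items. An allocation is $\PO$ if no allocation Pareto dominates it, and $\fPO$ if no fractional allocation does.

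\begin{definition}
An instance is \emph{solvent} if some fractional allocation $X$ has $v_i(X_i)\ge0$ for all $i$. It is \emph{strictly solvent} if all these inequalities can be made strict.
\end{definition}

The \emph{competitive utilities} of a strictly solvent instance form the unique vector $u>0$ that maximizes $\sum_i e_i\ln u_i$ among the utility vectors of fractional allocations; see \cite{BMSY17}.

\medskip
\noindent{\bf Fairness.}
Write $v_i^+(S)=\max\{v_i(S\triangle T): T\subseteq M,\ |T|\le1\}$. An allocation is $\IEFo$ if $v_i^+(A_i)/e_i\ge v_i(A_j)/e_j$ for all $i,j$. In a goods instance, it is $\EFo$ if for all $i,j$ there is $T\subseteq A_j$ with $|T|\le1$ and $v_i(A_i)/e_i\ge v_i(A_j\setminus T)/e_j$. These are the weighted forms of the two notions.

\medskip
\noindent{\bf Monotonicity.}
Write $\calI\preceq\calI'$ if $\calI'$ arises from $\calI$ by a finite sequence of the following steps:
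\begin{itemize}
\item[(a)] add an item that some agent values nonnegatively;
\item[(b)] remove an item that no agent values positively;
\item[(c)] remove an agent, provided that the resulting instance has no chores.
\end{itemize}
Each step preserves solvency. For goods instances, steps (a) and (c) are the changes considered in resource- and population-monotonicity.

\begin{definition}
A rule is \emph{monotone up to $k$ items} if the following holds whenever it selects $\calA$ in $\calI$ and $\calA'$ in $\calI'$, with $\calI\preceq\calI'$. Every agent $i$ of $\calI'$ has a set $T$ of at most $k$ items of $\calI'$ with $v_i(A'_i\triangle T)\ge v_i(A_i)$.
\end{definition}

\noindent{\bf Weights and Prices.}
Given weights $\alpha\in\mathbb R^N_{>0}$, the \emph{bid} of agent $i$ on item $t$ is $\alpha_iv_i(t)$. The price $p_t$ is the highest bid, and the agents who make it are the \emph{top bidders}. An allocation is \emph{$\alpha$-optimal} if every item goes to a top bidder. In that case
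\begin{equation}\label{eq:price}
p(A_i)=\alpha_iv_i(A_i)\quad\text{and}\quad p(A_j)\ge\alpha_iv_i(A_j)\qquad\text{for all }i,j.
\end{equation}
We use two standard facts.
\begin{itemize}
\item[(F1)] An allocation is $\fPO$ if and only if it is $\alpha$-optimal for some $\alpha>0$ \cite[Lemma 2.3]{SS22}.
\item[(F2)] A finite system of inequalities $x_i\ge a\,x_j$, with positive coefficients, has a positive solution if and only if the coefficients along every simple directed cycle have product at most $1$.
\end{itemize}

\noindent{\bf Price Graph.}
A good or chore is \emph{tied} if it has at least two top bidders. The price graph $H(\alpha)$ has the agents and the tied items as vertices, and joins each tied item to its top bidders. Write $\Gamma(i)$ for the neighbors of agent $i$. An instance is \emph{non-degenerate} if $H(\alpha)$ is a forest for every $\alpha$.

An item is \emph{settled in favor of $i$} if it is a good that she holds or a chore that she does not hold. Let $\ub_i(\alpha)$ be her largest value in an $\alpha$-optimal allocation. It is her value for the goods on which she is a top bidder together with the chores on which she is the only top bidder. Starting from any $\alpha$-optimal allocation, we can settle all of $\Gamma(i)$ in her favor. This gives her $\ub_i(\alpha)$ and raises no other agent's value.

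\section{A Monotone $\IEFo$ and $\fPO$ Rule}

\begin{theorem}\label{thm:main}
There is a rule, defined on all solvent instances with additive valuations and positive entitlements, with the following properties.
\begin{itemize}
\item[(i)] The selected allocation is $\IEFo$ and $\fPO$.
\item[(ii)] Suppose it selects $\calA$ in $\calI$ and $\calA'$ in $\calI'$, where $\calI\preceq\calI'$. Then $v_i^+(A'_i)/e_i\ge v_i(A_j)/e_j$ for every agent $i$ of $\calI'$ and every agent $j$ of $\calI$, with the left side evaluated in $\calI'$. Taking $j=i$, the rule is monotone up to one item.
\item[(iii)] In a strictly solvent instance, $v_i^+(A_i)$ is at least the competitive utility of $i$, for every agent $i$.
\item[(iv)] For rational data, the rule is computable in polynomial time with an oracle that returns an $\EFo$ and $\fPO$ allocation of any goods instance with equal entitlements.
\end{itemize}
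\end{theorem}

The oracle is supplied by the following result, whose statement we take from \cite[Section 1]{Sha26}. We use it only as a black box, and Theorem~\ref{thm:main} does not depend on it.

\begin{theorem}[\cite{DIM26}]\label{thm:dim}
For goods with nonnegative rational additive valuations and equal entitlements, an $\EFo$ and $\fPO$ allocation can be computed in strongly polynomial time.
\end{theorem}

\begin{corollary}\label{cor:poly}
For solvent instances with rational additive valuations and rational entitlements, the rule of Theorem~\ref{thm:main}, and hence an $\IEFo$ and $\fPO$ allocation, can be computed in polynomial time.
\end{corollary}

\paragraph{Proof Structure.}
Section~\ref{sec:unique} treats non-degenerate, strictly solvent instances. It identifies a canonical weight vector $\alpha^*$ and finds a fair allocation at these weights. Section~\ref{sec:perturb} passes to all solvent instances and proves parts (i)--(iii). Section~\ref{sec:compute} computes $\alpha^*$ and proves part (iv).

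\section{Uniqueness of the KKM Point}\label{sec:unique}

Throughout this section, the instance is non-degenerate and strictly solvent. For weights $w>0$ with prices $p$, the min--max threshold is
\[
\tau(w)=\min_{\calA\ w\text{-optimal}}\ \max_{j\in N}\ \frac{p(A_j)}{e_j}.
\]
We call $w$ a \emph{KKM point} if every agent $i$ has a $w$-optimal allocation in which $i$ maximizes $p(A_j)/e_j$ over $j$. For equal entitlements these are the notions of \cite{BV25}.

\begin{definition}
A weight vector $\alpha$ is \emph{affordable} if some $\alpha$-optimal allocation has $p(A_i)\le e_i$ for all $i$; we call such an allocation affordable as well. The vector $\alpha$ is \emph{saturating} if $\alpha_i\ub_i(\alpha)\ge e_i$ for all $i$.
\end{definition}

\begin{theorem}\label{thm:unique}
In a non-degenerate, strictly solvent instance, exactly one vector $\alpha^*$ is both affordable and saturating. Coordinatewise, it is the greatest affordable vector and the least saturating vector. Among positive vectors with coordinate sum one, $w^*=\alpha^*/\|\alpha^*\|_1$ is the unique minimizer of $\tau$ and the unique KKM point.
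\end{theorem}

\subsection{Comparing Two Weight Vectors}

\begin{lemma}\label{lem:walk}
Let $\alpha,\beta$ be weight vectors, and let $S$ be the set of agents that maximize $\beta_i/\alpha_i$. For every $\beta$-optimal allocation $\calB$, some $i\in S$ has $v_i(B_i)\ge\ub_i(\alpha)$.
\end{lemma}
\begin{proof}
Rescale $\beta$ so that $\beta\le\alpha$, with equality exactly on $S$. In passing from $\alpha$ to $\beta$, the bids of $S$ stay fixed. The positive bids of the other agents strictly fall, and their negative bids strictly rise. This gives two observations.
\begin{itemize}
\item[(G)] If $i\in S$ is a top bidder on a good at $\alpha$, then she is one at $\beta$. All top bidders on that good at $\beta$ then lie in $S$ and are top bidders at $\alpha$.
\item[(C)] If $i\in S$ is a top bidder on a chore at $\beta$, then she is one at $\alpha$. All top bidders on that chore at $\alpha$ then lie in $S$ and are top bidders at $\beta$.
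\end{itemize}
Suppose that $v_i(B_i)<\ub_i(\alpha)$ for every $i\in S$. Then each $i\in S$ has an item $t_i$ of one of two kinds.

The first kind is a good outside $B_i$ on which $i$ is a top bidder at $\alpha$. In this case let $\sigma(i)$ be its holder in $\calB$. The second kind is a chore in $B_i$ on which $i$ is not the only top bidder at $\alpha$. In this case let $\sigma(i)\ne i$ be a top bidder on it at $\alpha$.

By (G) and (C), the agent $\sigma(i)$ lies in $S$, and $i,t_i,\sigma(i)$ is a path in $H(\alpha)$. In $\calB$, the item $t_i$ is settled in favor of $\sigma(i)$ while $t_{\sigma(i)}$ is not, so these two items differ. Hence $i,t_i,\sigma(i),t_{\sigma(i)},\dots$ is an infinite walk that never backtracks. A finite forest has no such walk.
\end{proof}

\begin{lemma}\label{lem:compare}
If $\beta$ is affordable and $\alpha$ is saturating, then $\beta\le\alpha$.
\end{lemma}
\begin{proof}
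Let $\rho=\max_i\beta_i/\alpha_i$, and let $\calB$ be an affordable allocation at $\beta$. The agent $i$ given by Lemma~\ref{lem:walk} satisfies $e_i\ge\beta_iv_i(B_i)\ge\rho\,\alpha_i\ub_i(\alpha)\ge\rho\,e_i$. Thus $\rho\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

\begin{proof}
Fix a fractional allocation $X$ with $v_i(X_i)>0$ for all $i$. Every weight vector $w$ satisfies
\[
\tau(w)\sum_ie_i\ \ge\ p(M)\ \ge\ \sum_iw_iv_i(X_i)\ >\ 0.
\]
A vector $\alpha$ is affordable exactly when $\tau(\alpha)\le1$, so the affordable vectors form a bounded set. This set is closed in $\mathbb R^N_{>0}$, because it is a finite union of sets defined by weak linear inequalities. It contains a small multiple $\alpha^0$ of the all-ones vector. Let $\alpha^*$ maximize the coordinate sum among affordable vectors $\alpha\ge\alpha^0$.

Suppose that $\alpha_i^*\ub_i(\alpha^*)<e_i$ for some $i$. Take an affordable allocation and settle $\Gamma(i)$ in favor of $i$. The allocation remains affordable, and $i$ is strictly within budget. She now holds every good on which she is a top bidder, and she is the only top bidder on every chore that she holds. The allocation therefore stays optimal and affordable when $\alpha_i^*$ is raised slightly. This contradicts the choice of $\alpha^*$, so $\alpha^*$ is saturating.

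By Lemma~\ref{lem:compare}, $\alpha^*$ is the greatest affordable vector and the least saturating vector. No other vector can have both properties.

Now let $\|w\|_1=1$. Since $\tau$ is positively homogeneous, $w/\tau(w)$ is affordable and hence at most $\alpha^*$. Summing coordinates gives $\tau(w)\ge1/\|\alpha^*\|_1$, and equality forces $w=w^*$. Equality does hold at $w^*$, because $\tau(\alpha^*)\le1$.

If $w$ is a KKM point, then each agent $i$ has a $w$-optimal allocation with $p(A_i)/e_i\ge\tau(w)$. So $w/\tau(w)$ is saturating as well as affordable, and $w=w^*$. Conversely, take an affordable allocation at $\alpha^*$ and settle $\Gamma(i)$ in favor of $i$. Then $p(A_i)/e_i\ge1\ge p(A_j)/e_j$ for all $j\ne i$. Hence $w^*$ is a KKM point.
\end{proof}

\begin{corollary}\label{cor:bv}
For a solvent input, the KKM sets $C_1,\dots,C_n$ in the $\IEFo$ proof of \cite{BV25} have exactly one common point.
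\end{corollary}
\begin{proof}
We use the parameters $\lambda,\eps,\eta$ of \cite{BV25}. Their preprocessing preserves solvency, and their instance $\widehat\calI$ is non-degenerate. Their bound on $\eps$ implies $\eps<\lambda/(8mn)$, so the perturbation lowers the value of any fractional bundle by less than $\lambda/(8n)$. An equal share of their auxiliary good is worth $\lambda/(2n)$. Thus $\widehat\calI$ is strictly solvent.

A common point $w$ exists by \cite{BV25}. For any such point, $(w_i+\eta)_i$ is a KKM point with coordinate sum $1+n\eta$. Theorem~\ref{thm:unique} determines this vector.
\end{proof}

\subsection{From Weights to an Allocation}

The next lemma is a shortened form of the augmenting tree argument of \cite{BV25}.

\begin{lemma}\label{lem:round}
There are an $\alpha^*$-optimal allocation $\calA$ and sets $T_i\subseteq\Gamma(i)$ with $|T_i|\le1$ such that
\begin{equation}\label{eq:window}
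\alpha_i^*v_i(A_i)\ \le\ e_i\ \le\ \alpha_i^*v_i(A_i\triangle T_i)\qquad\text{for all }i.
\end{equation}
Given $\alpha^*$, they can be found in polynomial time. Moreover, for any such $\calA$, every component of $H(\alpha^*)$ contains an agent $r$ with $\alpha^*_rv_r(A_r)=e_r$.
\end{lemma}
\begin{proof}
Root each tree of $H(\alpha^*)$ at an agent. We first find an affordable allocation by dynamic programming. Each edge has two states, according to whether its agent holds its item. Working upward, record which states of the edge above a vertex extend to an assignment that respects all budgets in the subtree of that vertex. At an item, we check that exactly one neighbor can hold it. At an agent, the child items are independent, so for each of them we choose the recorded state that gives her the lower price.

Suppose that some agent $i$ has no set $T_i$ as in (\ref{eq:window}). Since $\alpha^*$ is saturating, at least two items of $\Gamma(i)$ are not settled in her favor. One of them, say $t$, is her child. Settle $t$ in her favor by moving it between $i$ and a child of $t$. Her price stays below $e_i$, since otherwise $T_i=\{t\}$ would have worked. The price of the other agent falls, so the allocation remains affordable. The number of tied items settled in favor of their parents grows by one. Hence (\ref{eq:window}) holds after at most $m$ moves.

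Finally, suppose that all agents of some component are strictly within budget. The top bidders on any good or chore lie in a single component. We can therefore multiply the weights of this component by a factor slightly above one while keeping $\calA$ optimal and affordable. This contradicts Theorem~\ref{thm:unique}.
\end{proof}

The last assertion gives formulas for $\alpha^*$. For one agent $r$ in each component, and for any agents $i,j$ adjacent to a common item $t$,
\begin{equation}\label{eq:formula}
\alpha_r^*=\frac{e_r}{v_r(A_r)},\qquad \alpha_j^*=\alpha_i^*\,\frac{v_i(t)}{v_j(t)}.
\end{equation}
Thus each $\alpha_i^*$ is a quotient of two products of at most $n$ nonzero entitlements or bundle values.

\section{Passing to All Solvent Instances}\label{sec:perturb}

\subsection{A Common Perturbation}

To compare different instances, we must perturb them in the same way. Given a solvent instance $\calI$ and $\eps>0$, define $\calI^\eps$ by
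\[
v_i^\eps(t)=v_i(t)\bigl(1+\eps^{(i+t)^2+i}\bigr).
\]
This preserves signs, and different pairs $(i,t)$ receive different exponents. As in the $\XEFo$ argument of \cite{BV25}, we also add one \emph{bonus good} per agent. It is worth $\eps$ to her and $0$ to everyone else. A bonus good is never tied, and every optimal allocation gives it to its agent.

\begin{lemma}\label{lem:stable}
For every solvent $\calI$ there is $\eps_0>0$ such that the following hold for all $\eps\in(0,\eps_0]$.
\begin{itemize}
\item[(1)] The instance $\calI^\eps$ is non-degenerate and strictly solvent.
\item[(2)] Any allocation and sets $T_i$ that satisfy Lemma~\ref{lem:round} in $\calI^{\eps_0}$ also satisfy it in $\calI^\eps$. The vector $\alpha^*(\calI^\eps)$ is a rational function of $\eps$ on this interval.
\end{itemize}
For rational $\calI$, the number $\eps_0$ and the instance $\calI^{\eps_0}$ can be computed in polynomial time.
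\end{lemma}
\begin{proof}
Regard the entitlements and the bundle values $v_i^\eps(S)$ as polynomials in $\eps$, and call them \emph{basic}. Let $\calP$ consist of all products of at most $2n+1$ basic polynomials, and all differences of two such products. This set is finite. Choose $\eps_0<1/(1+\sum_{i,t}|v_i(t)|)$ so that no nonzero member of $\calP$ has a root in $(0,\eps_0]$.

For rational data with common denominator $D$, multiply the members of $\calP$ by $D^{2n+1}$. Each then has integer coefficients whose absolute values sum to at most an explicit number $Z$ of polynomial bit length. Its lowest-order term determines its sign on $(0,1/(2Z)]$. So $\eps_0$ can be chosen with polynomial bit length. The exponents in $\calI^\eps$ are polynomially bounded, which proves the last assertion.

For (1), the perturbation changes the value of a fractional bundle by at most $\eps^2\sum_t|v_i(t)|<\eps$. The bonus goods therefore make $\calI^\eps$ strictly solvent. A cycle $i_1,t_1,\dots,i_k,t_k,i_{k+1}=i_1$ in a price graph would give
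\[
\prod_{l=1}^k v^\eps_{i_l}(t_l)=\prod_{l=1}^k v^\eps_{i_{l+1}}(t_l),
\]
with all factors nonzero. The difference of the two sides belongs to $\calP$. It is a nonzero polynomial, because the least of the $2k$ distinct exponents occurs on only one side. Hence there is no such cycle.

For (2), apply (\ref{eq:formula}) at $\eps_0$. This writes each $\alpha_i^*(\calI^{\eps_0})$ as a quotient of two products of at most $n$ basic polynomials, evaluated at $\eps_0$. Let $\alpha(\eps)$ be given by the same expressions at $\eps$. The signs of the members of $\calP$ determine the sign of $\alpha_i(\eps)$, every comparison of two bids, and both comparisons in (\ref{eq:window}). These signs are constant on $(0,\eps_0]$.

Thus $\alpha(\eps)$ is positive, the top bidders do not change, and (\ref{eq:window}) continues to hold. Since $T_i\subseteq\Gamma(i)$, we have $v_i^\eps(A_i\triangle T_i)\le\ub_i(\alpha(\eps))$. So $\alpha(\eps)$ is affordable and saturating, and it equals $\alpha^*(\calI^\eps)$ by Theorem~\ref{thm:unique}.
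\end{proof}

\noindent{\bf The Rule.}
Given a solvent instance $\calI$, apply Lemma~\ref{lem:round} to $\calI^{\eps_0}$ and delete the bonus goods. Any remaining choices may be fixed arbitrarily.

\subsection{Proof of Theorem~\ref{thm:main}, Parts (i)--(iii)}\label{sec:mainproof}

\begin{proof}
Let $\calA$ be the selected allocation. Define the \emph{level} of agent $i$ by
\[
\ell_i(\calI)=\lim_{\eps\to0^+}\frac1{\alpha_i^*(\calI^\eps)}.
\]
The limit exists, since the function is rational by Lemma~\ref{lem:stable}, positive, and bounded above by (\ref{eq:window}). Combining (\ref{eq:price}) with (\ref{eq:window}) and letting $\eps\to0$ gives
\begin{equation}\label{eq:level}
\frac{v_i(A_j)}{e_j}\ \le\ \ell_i(\calI)\ \le\ \frac{v_i^+(A_i)}{e_i}\qquad\text{for all }i,j.
\end{equation}

\noindent\emph{Part (i).}
By (\ref{eq:level}), $\calA$ is $\IEFo$. For efficiency, consider the inequalities $\alpha_iv_i^\eps(t)\ge\alpha_jv_j^\eps(t)$ for all $t\in A_i$ and all $i,j$. They have a positive solution for every small $\eps>0$. Unless $v_i(t)v_j(t)>0$, such an inequality is decided by signs alone, so it also holds at $\eps=0$. The remaining inequalities form a system as in (F2), with coefficients that are continuous at $\eps=0$. The cycle condition passes to the limit. Hence $\calA$ is optimal for some positive weights in $\calI$, and it is $\fPO$ by (F1).

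\medskip
\noindent\emph{Part (ii).}
By (\ref{eq:level}), it suffices to show that $\ell_i(\calI')\ge\ell_i(\calI)$ when $\calI'$ arises from $\calI$ by a single step. Fix $\eps$ small enough for both instances. Let $\beta=\alpha^*(\calI'^\eps)$, and let $\calB$ be an affordable allocation at $\beta$. We turn $\calB$ into an affordable allocation of $\calI^\eps$.

For step (a), delete the added item. Its holder values it nonnegatively, so no bundle price rises. For step (b), give the removed item to a top bidder. Again no bundle price rises. For step (c), bring back the removed agent with a very small weight. She is not a top bidder on any good of $\calI'^\eps$, and that instance has no chores. Give her her bonus good, together with the neutral items of $\calI'^\eps$ that she values positively. The other bundle prices do not change, and hers is within budget if her weight is small enough.

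In each case, Theorem~\ref{thm:unique} gives $\beta_i\le\alpha_i^*(\calI^\eps)$ for every agent $i$ of $\calI'$. Taking reciprocals and limits proves the claim.

\medskip
\noindent\emph{Part (iii).}
Let a fractional allocation $X$ attain the competitive utilities $u^\eps$ of $\calI^\eps$, and put $\beta_i=e_i/u_i^\eps$. By first-order optimality, $X$ maximizes $\sum_i\beta_iv_i^\eps(X_i)$. It therefore divides each item among its top bidders at $\beta$, which gives $\ub_i(\beta)\ge u_i^\eps$. So $\beta$ is saturating. By Theorem~\ref{thm:unique}, $\alpha^*(\calI^\eps)\le\beta$, that is, $e_i/\alpha_i^*(\calI^\eps)\ge u_i^\eps$.

Let $u$ be the competitive utilities of $\calI$. An allocation attaining $u$ has utilities tending to $u$ in $\calI^\eps$. So every limit point $u'$ of $u^\eps$ is a nonnegative utility vector of $\calI$ with $\prod_i(u_i')^{e_i}\ge\prod_iu_i^{e_i}$. Uniqueness gives $u'=u$. Hence $e_i\ell_i(\calI)\ge u_i$, and (\ref{eq:level}) completes the proof.
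\end{proof}

\section{Computing the Rule}\label{sec:compute}

By Lemmas~\ref{lem:round} and~\ref{lem:stable}, it remains to compute $\alpha^*$ in a rational, non-degenerate, strictly solvent instance. We use the following intermediate problem.

\begin{definition}
A \emph{rank system} is a directed multigraph $(V,E)$ with a rational $a_f>0$ on each edge $f$ and an integer $r_y\le d_y$ on each vertex $y$, where $d_y$ is the out-degree. A \emph{solution} is a vector $x\in\mathbb R^V_{>0}$ such that every vertex $y$ has at least $r_y$ outgoing edges $f=(y,z)$ with $x_y\ge a_fx_z$.
\end{definition}

For $r_y\ge1$, the constraint at $y$ says that $x_y$ is at least the $r_y$-th smallest of the terms $a_fx_z$.

\subsection{From Weights to Rank Systems}

Let $G=(G_i)_{i\in N}$ be a family of finite sets of positive rationals. Define
\[
R(G)=\bigl\{\alpha>0:\ \text{for each $i$ there is $g\in G_i$ with }\alpha_i\ge g\text{ and }\ub_i(\alpha)\ge e_i/g\bigr\}.
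\]
Every vector in $R(G)$ is saturating.

\begin{lemma}\label{lem:encode}
Given $G$, an agent $h$, and a rational $d>0$, one can construct in polynomial time a rank system that is solvable if and only if $R(G)$ contains a vector with $\alpha_h\le d$.
\end{lemma}
\begin{proof}
We use variables $\alpha_i$ and a further variable $x_0$ that represents the constant $1$. The constraint at $x_0$ is $x_0\ge\alpha_h/d$. Solutions are invariant under scaling, so we may assume $x_0=1$.

Fix an agent $i$. We express her condition in $R(G)$ by a polynomial-size circuit. Its inputs are statements $\alpha_i\ge ax$, where $x$ is another variable. Each gate tests whether at least a given number of its inputs are true.

For a good $t$ with $v_i(t)>0$, let $\phi_t$ be the conjunction of the statements $\alpha_i\ge(v_j(t)/v_i(t))\,\alpha_j$ over all $j\ne i$ with $v_j(t)>0$. For a chore $t$, let $\phi_t$ be the disjunction of the same statements over all $j\ne i$. In both cases, $\phi_t$ holds exactly when some $\alpha$-optimal allocation settles $t$ in favor of $i$. Therefore
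\[
\ub_i(\alpha)=\sum_{t\text{ a chore}}v_i(t)+\sum_t|v_i(t)|\,\phi_t.
\]
After clearing denominators, $\ub_i(\alpha)\ge e_i/g$ becomes $\sum_tb_t\phi_t\ge\theta$, with positive integers $b_t$ and an integer $\theta$. This test is constant unless $1\le\theta\le\sum_tb_t$.

Such tests have small monotone circuits \cite{BW06}; we include a construction. Choose $q$ with $2^q>\sum_tb_t$, and add an always-true input of weight $2^q-\theta$. We must test whether the weights of the true inputs sum to at least $2^q$. Add these weights in binary. Let $n_k$ count the true inputs whose weight has bit $k$ equal to one. The carries satisfy $\kappa_0=0$ and $\kappa_{k+1}=\lfloor(\kappa_k+n_k)/2\rfloor\le m+1$, and the test is $\kappa_q\ge1$. Represent $\kappa_k$ by the statements $\kappa_k\ge j$ for $1\le j\le m+1$. Then $\kappa_{k+1}\ge j$ is equivalent to $\kappa_k+n_k\ge2j$, which is a single gate.

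Conjoin this test with $\alpha_i\ge gx_0$, take the disjunction over $g\in G_i$, and eliminate constant gates. The output cannot be constantly true. If it is constantly false, return any unsolvable system.

Otherwise, introduce a variable $x_\gamma$ for each gate $\gamma$. Associate the term $ax$ with an input statement $\alpha_i\ge ax$, and the term $x_{\gamma'}$ with an input gate $\gamma'$. If $\gamma$ needs $r$ true inputs, require $x_\gamma$ to be at least the $r$-th smallest of its input terms. By induction, when the gate variables take their least permitted values, $\gamma$ is true exactly when $\alpha_i\ge x_\gamma$. It remains to require $\alpha_i\ge x_\gamma$ for the output gate $\gamma$.
\end{proof}

\begin{lemma}\label{lem:scaling}
The vector $\alpha^*$ can be computed in polynomial time with an oracle for the solvability of rank systems.
\end{lemma}
\begin{proof}
By (\ref{eq:formula}), each $\alpha_i^*$ is a quotient of positive integers at most $2^L$, for an explicit $L$ that is polynomial in the input size. For $k\ge0$, let
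\[
D_k=\{2^s(1+j2^{-k}): s,j\in\mathbb Z,\ 0\le j<2^k\},\qquad \rho_k=1+2^{-k}.
\]
Let $g_i^k$ be the least element of $D_k$ that is at least $\alpha_i^*$. Then $g_i^k\le\rho_k\alpha_i^*$. Stage $k$ starts with sets $G_i$ that contain $g_i^k$. For $k=0$, take $G_i=\{2^s:|s|\le L\}$.

The vector $\rho_k\alpha^*$ lies in $R(G)$, because $\rho_k\alpha_i^*\ge g_i^k$ and
\[
\ub_i(\rho_k\alpha^*)=\ub_i(\alpha^*)\ge e_i/\alpha_i^*\ge e_i/g_i^k.
\]
On the other hand, every vector in $R(G)$ is at least $\alpha^*$, by Theorem~\ref{thm:unique}. For each $i$, let $h_i$ be the least $d\in D_k$ such that $R(G)$ contains a vector with $\alpha_i\le d$. Then
\[
\alpha_i^*\le h_i\le\rho_k^2\,\alpha_i^*.
\]
By Lemma~\ref{lem:encode}, binary search over $D_k\cap[2^{-L},2^{L+2}]$ finds $h_i$ with $O(k+\log L)$ oracle calls.

For the next stage, take $G_i=D_{k+1}\cap[h_i/\rho_k^2,\,h_i]$. This set contains $g_i^{k+1}$, since $h_i\in D_k\subseteq D_{k+1}$. It has at most nine elements, since consecutive elements of $D_{k+1}$ have ratio at least $1+2^{-k-2}\ge\rho_k^{1/4}$.

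At stage $k=3L+4$ we have $|h_i-\alpha_i^*|\le3\cdot2^{L-k}<2^{-2L-1}$. Continued fractions then recover $\alpha_i^*$ exactly.
\end{proof}

\subsection{From Rank Systems to Goods}

Rank systems are a multiplicative counterpart of the AND/OR precedence systems of \cite{MSS04}, which are equivalent to mean-payoff games. The next lemma thus shows that Theorem~\ref{thm:dim} is a substantial input. We include it only to use that theorem as a black box, and we claim no novelty for the connection.

\begin{lemma}\label{lem:goods}
Solvability of a rank system can be decided in polynomial time with an oracle that returns an $\EFo$ and $\fPO$ allocation of any goods instance with equal entitlements.
\end{lemma}
\begin{proof}
Call a nonempty set $S\subseteq V$ \emph{closed} if the constraints at its vertices can be satisfied using only edges inside $S$. Given a closed set, delete it and lower each remaining $r_y$ by the number of edges from $y$ into $S$. This preserves solvability. A solution of the old system restricts to a solution of the new one. Conversely, a solution of the new system extends by a sufficiently small multiple of a solution on $S$.

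The empty system is solvable, and $\{y\}$ is closed whenever $r_y\le0$. So assume that $V\neq\emptyset$ and all $r_y\ge1$. We show that one oracle call either finds a closed set or proves that there is no solution.

\medskip
\noindent\emph{Integer lengths.}
Let $P$ be the product of the denominators of the $a_f$. Compute integers $c_f$ within distance $1$ of $20|V|P\ln a_f-4$. If the product of the $a_f$ along a simple cycle $Q$ exceeds $1$, then its logarithm is at least $1/(2P)$. Therefore
\begin{equation}\label{eq:cycles}
\prod_{f\in Q}a_f\le1\ \Longrightarrow\ c(Q)\le-3|Q|,\qquad
\prod_{f\in Q}a_f>1\ \Longrightarrow\ c(Q)\ge3|Q|.
\end{equation}

\noindent\emph{The goods instance.}
There is one agent for each vertex, and there are two \emph{link} agents for each edge. Let $\nu$ be the total number of agents. Put $B=2|E|+1$ and $\Lambda=2|E|B$. Each good $g$ has a size $s_g$ and one or two \emph{regular} agents.
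\begin{itemize}
\item Each link of an edge $f=(y,z)$ has a \emph{big} good of size $B$, regular for the link and for $y$. It also has a \emph{small} good of size $1$, regular for the link and for $z$.
\item Each agent has \emph{private} goods of size $1$, regular only for her. A link has $\Lambda-1$ of them, and a vertex $y$ has $\Lambda-(2r_y-1)B$.
\end{itemize}
Let $C=1+\max_f|c_f|$ and $W=(\nu+1)C$. Set $\omega_{yg}=-c_f$ if $g$ is a big good of an edge $f$ leaving $y$. Set $\omega_{ig}=0$ for all other regular pairs, and $\omega_{ig}=-W$ for irregular pairs. Agent $i$ values $g$ at $s_g(1+\delta\omega_{ig})$, where $\delta=1/(2W^2\sum_gs_g)$. The instance has polynomial size.

Let $\calA$ be an $\EFo$ and $\fPO$ allocation, and call $s(A_i)$ the \emph{load} of $i$. Sizes are integers at most $B$, and $\delta W\sum_gs_g<1$. So $\EFo$ implies that any two loads differ by at most $B$.

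By (F1), $\calA$ is $\alpha$-optimal for some $\alpha$. For the analysis, put $\pi_i=(\ln\alpha_i)/\delta$. Since $|\ln(1+\xi)-\xi|\le\xi^2$ for $|\xi|\le1/2$, we obtain
\begin{equation}\label{eq:pot}
g\in A_i\ \Longrightarrow\ \pi_i+\omega_{ig}\ge\pi_j+\omega_{jg}-1\quad\text{for all }j.
\end{equation}
Sort the agents by $\pi$, and cut the list wherever consecutive values differ by more than $C$. Call the agents of the first block \emph{low} and those of the last block \emph{high}; the two blocks may coincide. Each block has width at most $(\nu-1)C$.

Suppose that $i$ holds a good that is regular for $j$. By (\ref{eq:pot}), $\pi_i\ge\pi_j-C$ if the good is regular for $i$, and $\pi_i\ge\pi_j+\nu C$ if it is not. This has two consequences.
\begin{itemize}
\item[(L)] If a low agent holds a good, then she is regular for it, and all its regular agents are low.
\item[(H)] A good that is regular for a high agent is held by a high agent who is regular for it.
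\end{itemize}

\noindent\emph{Case {\rm I}: Every load is at least $\Lambda$.}
Call an edge $f=(y,z)$ \emph{won} if, for one of its links, $y$ holds the big good and the link holds the small good. Two applications of (\ref{eq:pot}) give $\pi_y\ge\pi_z+c_f-2$ for a won edge. By (\ref{eq:cycles}), every simple cycle of won edges has product at most $1$. By (F2), some positive vector satisfies $x_y\ge a_fx_z$ on all won edges.

By (L), a low link holds its big good or its small good, since its private goods total only $\Lambda-1$. It follows that some vertex is low. A low vertex $y$ holds only regular goods, and the small goods total less than $B$. So $y$ holds at least $2r_y-1$ big goods, and they come from at least $r_y$ distinct edges. For each of these goods, the link is low and hence holds its small good. The head of the edge is then low as well.

Thus every low vertex $y$ has at least $r_y$ won edges to low vertices. Now repeatedly delete any vertex $y$ with fewer than $r_y$ won edges to the remaining vertices. The low vertices survive, so this procedure finds a closed set.

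\medskip
\noindent\emph{Case {\rm II}: Some load is at most $\Lambda-1$.}
Then every load is at most $\Lambda-1+B$. Call an edge $f=(y,z)$ \emph{lost} if, for one of its links, the link holds the big good and $z$ holds the small good. For a lost edge, (\ref{eq:pot}) gives $\pi_y\le\pi_z+c_f+2$. By (\ref{eq:cycles}), every simple cycle of lost edges has product greater than $1$.

By (H), high agents hold all their private goods. So a high link cannot hold both its big good and its small good, and it follows that some vertex is high. A high vertex $y$ holds at most $2r_y-1$ big goods. It therefore lacks a big good on at least $d_y-r_y+1$ of its outgoing edges. By (H), each such good is held by its link, and that link is high. The link then lacks its small good, which is held by the head of the edge. That head is high too.

Thus every high vertex $y$ has at least $d_y-r_y+1$ lost edges to high vertices. A solution $x$ would satisfy $x_y\ge a_fx_z$ on at least one of them, for every high $y$. These satisfied lost edges would contain a simple cycle, and its product would be at most $1$. This is a contradiction, so the system has no solution.
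\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Construct $\calI^{\eps_0}$ by Lemma~\ref{lem:stable}. Compute its vector $\alpha^*$ by Lemmas~\ref{lem:scaling} and~\ref{lem:goods}. Then apply Lemma~\ref{lem:round} and delete the bonus goods.
\end{proof}

\section{Limits of the Guarantees}\label{sec:limits}

All entitlements in this section are equal. We first show that solvency cannot be dropped. Part (2) below adapts an impossibility for divisible chores from \cite{BMSY19}.

\begin{proposition}
For two agents and only chores:
\begin{itemize}
\item[(1)] a non-degenerate instance can have several KKM points, even up to scaling;
\item[(2)] for every $k$, no $\IEFo$ and $\PO$ rule is monotone up to $k$ items.
\end{itemize}
\end{proposition}
\begin{proof}
Let the two agents value a chore of type $a$ at $(-1,-3)$ and a chore of type $b$ at $(-3,-1)$.

For (1), take one chore of each type. At weights $(1,1)$, the optimal allocation has two bundles of equal price. At weights $(3,1)$, the allocations $(\{a\},\{b\})$ and $(\emptyset,\{a,b\})$ are both optimal. Agent $2$ has the higher price in the first, and agent $1$ in the second. So both weight vectors are KKM points.

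For (2), take $K>6k+3$ chores of each type. If agent $1$ holds a chore of type $b$ and agent $2$ holds one of type $a$, a swap benefits both. By symmetry, assume that the rule gives agent $1$ no chore of type $b$. Her value is then at least $-K$. Now remove all chores of type $a$. By $\IEFo$, she receives at least $(K-1)/2$ chores. After changing $k$ items, her value is at most $-3((K-1)/2-k)<-K$.
\end{proof}

The error of one item is also needed.

\begin{proposition}
No $\IEFo$ and $\fPO$ rule on two-agent goods instances is monotone up to $0$ items.
\end{proposition}
\begin{proof}
Let goods $a,b,c$ have values $(3,3)$, $(2,1)$, and $(1,2)$. On $\{a,b\}$, $\IEFo$ forces one good per agent, and $\fPO$ then gives $b$ to agent $1$. Likewise, agent $2$ receives only $c$ on $\{a,c\}$. Whoever receives $a$ on $\{a\}$ therefore drops from value $3$ to value $2$ in one of these two extensions.
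\end{proof}

The last two propositions compare our rule with maximum Nash welfare, which is $\EFo$ and $\PO$ for goods \cite{CKM19}, and with $\EFo$ rules in general.

\begin{proposition}\label{prop:mnw}
For every $k$, maximum Nash welfare on goods instances is not monotone up to $k$ items. It fails under the addition of a single good, and under the removal of a single agent.
\end{proposition}
\begin{proof}
Take $K=4(k+1)$ goods that agents $1$ and $3$ value at $1$ each. Add a good that agent $2$ values at $1$, and a good $g$ that agent $2$ values at $2$ and agent $3$ values at $K$. All other values are zero. The best Nash product is $K^2$ if agent $3$ gets $g$, and $3K^2/4$ if agent $2$ gets it. In the optimum, agent $1$ has value $K$.

Now add a good $z$ that only agent $3$ values, at $K/2$. The two products become $3K^2/2$ and $27K^2/16$. So agent $2$ gets $g$, and agent $1$ has value $3K/4$. She has lost $k+1$, and no good is worth more than $1$ to her.

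If a fourth agent who values only $z$ is present, that agent receives $z$ and agent $1$ again has value $K$. Removing the fourth agent causes the same loss.
\end{proof}

\begin{proposition}\label{prop:ce}
For every $k$, there is a three-agent goods instance in which no $\EFo$ allocation gives every agent her competitive utility up to $k$ items.
\end{proposition}
\begin{proof}
Take $K>2k+1$ goods that everyone values at $1$, and one good with values $(0,3K,3K)$. In the competitive allocation, agents $2$ and $3$ share the large good, and agent $1$ has utility $K$. In an integral allocation, one of agents $2$ and $3$ lacks the large good. Her $\EFo$ condition limits agent $1$ to $(K+1)/2<K-k$ unit goods.
\end{proof}

\section{Conclusion and Future Work}

On solvent instances, the KKM point behind the $\IEFo$ and $\fPO$ guarantee is the unique minimizer of the min--max price threshold, once degeneracy is removed. This description gives monotonicity up to one item and, through the algorithm for goods, polynomial-time computation. The distinction that \cite{BMSY17} drew for divisible manna thus carries over to indivisible items.

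Our algorithm is not strongly polynomial, because of the refinement in Lemma~\ref{lem:scaling}. It would be useful to remove this dependence on the bit length. We also do not know whether $\XEFo$ and $\fPO$ allocations can be selected monotonically, or found in polynomial time, on all solvent instances. Appendix~\ref{app:goods} settles both questions for goods.

\begin{thebibliography}{BMSY19}

\bibitem[AMS20]{AMS20}
H.~Aziz, H.~Moulin, and F.~Sandomirskiy. A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation. \emph{Operations Research Letters}, 2020.

\bibitem[BHSS25]{BHSS25}
S.~Barman, V.~Prakash HV, A.~Sethia, and M.~Suzuki. Fair and efficient allocation of indivisible mixed manna. arXiv:2507.03946.

\bibitem[BK19]{BK19}
S.~Barman and S.~K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{AAAI}, 2019.

\bibitem[BKV18]{BKV18}
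S.~Barman, S.~K. Krishnamurthy, and R.~Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.

\bibitem[BMSY17]{BMSY17}
A.~Bogomolnaia, H.~Moulin, F.~Sandomirskiy, and E.~Yanovskaya. Competitive division of a mixed manna. \emph{Econometrica}, 2017.

\bibitem[BMSY19]{BMSY19}
A.~Bogomolnaia, H.~Moulin, F.~Sandomirskiy, and E.~Yanovskaya. Dividing bads under additive utilities. \emph{Social Choice and Welfare}, 2019.

\bibitem[BV25]{BV25}
S.~Barman and P.~Verma. Introspectively envy-free and efficient allocation of indivisible mixed manna. arXiv:2509.18673.

\bibitem[BW06]{BW06}
A.~Beimel and E.~Weinreb. Monotone circuits for monotone weighted threshold functions. \emph{Information Processing Letters}, 2006.

\bibitem[CKM$^+$19]{CKM19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 2019.

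\bibitem[CKP$^+$22]{CKP22}
V.~Conitzer, C.~Kroer, D.~Panigrahi, O.~Schrijvers, E.~Sodomka, N.~E. Stier-Moses, and C.~Wilkens. Pacing equilibrium in first-price auction markets. \emph{Management Science}, 2022. arXiv:1811.07166.

\bibitem[CSS21]{CSS21}
M.~Chakraborty, U.~Schmidt-Kraepelin, and W.~Suksompong. Picking sequences and monotonicity in weighted fair division. \emph{Artificial Intelligence}, 2021. arXiv:2104.14347.

\bibitem[DIM$^+$26]{DIM26}
The strongly polynomial algorithm for $\EFo$ and $\fPO$ allocations of additive goods, 2026. Cited as reported, under this key, in \cite[Sections 1, 1.3, and 1.4]{Sha26}.

\bibitem[IM25]{IM25}
A.~Igarashi and F.~Meunier. Fair and efficient allocation of indivisible items under category constraints. Preprint, 2025.

\bibitem[LLTZ26]{LLTZ26}
Z.~Lin, S.~Liu, B.~Tao, and S.~Zhou. Almost envy-freeness for additive mixed manna with entitlements: Deterministic and randomized guarantees. arXiv:2609.02724.

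\bibitem[Mah26]{Mah26}
R.~Mahara. Existence of fair and efficient allocation of indivisible chores. In \emph{SODA}, 2026.

\bibitem[MS26]{MS26}
S.~Mackenzie and M.~Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811.

\bibitem[MSS04]{MSS04}
R.~H. M\"ohring, M.~Skutella, and F.~Stork. Scheduling with AND/OR precedence constraints. \emph{SIAM Journal on Computing}, 2004.

\bibitem[Sha26]{Sha26}
N.~Shah. Computing fair and efficient allocations of indivisible chores is PPAD-complete. arXiv:2612.40895.

\bibitem[SS19]{SS19}
E.~Segal-Halevi and B.~R. Sziklai. Monotonicity and competitive equilibrium in cake-cutting. \emph{Economic Theory}, 2019.

\bibitem[SS22]{SS22}
F.~Sandomirskiy and E.~Segal-Halevi. Efficient fair division with minimal sharing. \emph{Operations Research}, 2022.

\bibitem[ST23]{ST23}
W.~Suksompong and N.~Teh. Weighted fair division with matroid-rank valuations: Monotonicity and strategyproofness. arXiv:2303.14454.

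\end{thebibliography}

\appendix

\section{A Monotone $\EFo$ and $\fPO$ Rule for Goods}\label{app:goods}

Barman and Verma obtain $\XEFo$ from a max--min threshold. The same reversal applies to our argument for goods, where $\XEFo$ coincides with $\EFo$.

\begin{theorem}\label{thm:goods}
On goods instances with additive valuations and positive entitlements, there is an $\EFo$ and $\fPO$ rule with the following property. Suppose it selects $\calA$ in $\calI$ and $\calA'$ in $\calI'$, where $\calI'$ arises from $\calI$ by adding items and removing agents. Then each bundle $A_j$ has a subset $T_j$ with $|T_j|\le1$ such that
\[
\frac{v_i(A_i')}{e_i}\ \ge\ \frac{v_i(A_j\setminus T_j)}{e_j}\qquad\text{for every agent $i$ of $\calI'$.}
\]
In particular, no remaining agent loses more than her value for one good of her old bundle. For rational data, the rule is computable in polynomial time, using Theorem~\ref{thm:dim}.
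\end{theorem}

\begin{proof}
We work in $\calI^\eps$ for $0<\eps\le\eps_0$. Let $\ul_i(\alpha)$ be the value to $i$ of the goods on which she is the only top bidder. Call $\alpha$ \emph{covering} if some $\alpha$-optimal allocation has $p(A_i)\ge e_i$ for all $i$. Call it \emph{modest} if $\alpha_i\ul_i(\alpha)\le e_i$ for all $i$. According to \cite{Sha26}, a condition of the latter kind also underlies the algorithm of \cite{DIM26}.

\medskip
\noindent\emph{Comparison.}
Let $\beta$ be modest, and let $\alpha$ be covering with allocation $\calA$. Let $\rho=\max_i\beta_i/\alpha_i$, attained on the set $S$. Suppose that $v_i(A_i)>\ul_i(\beta)$ for every $i\in S$. Then each $i\in S$ holds a good $t_i$ that has a top bidder $\sigma(i)\ne i$ at $\beta$. By observation (G) in Lemma~\ref{lem:walk}, $\sigma(i)\in S$, and $i,t_i,\sigma(i)$ is a path in $H(\beta)$. The goods $t_i$ and $t_{\sigma(i)}$ have different holders. We again obtain an infinite non-backtracking walk in a forest, which is impossible.

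So some $i\in S$ satisfies $e_i\ge\beta_i\ul_i(\beta)\ge\rho\,\alpha_iv_i(A_i)\ge\rho\,e_i$. Hence $\beta\le\alpha$.

\medskip
\noindent\emph{The weights.}
Because of the bonus goods, a large multiple of the all-ones vector is covering. The covering vectors form a closed set whose coordinates are bounded away from zero. Let $\alpha^\circ$ minimize the coordinate sum over this set. If $\alpha_i^\circ\ul_i(\alpha^\circ)>e_i$, we could pass the tied goods of $i$ to other top bidders and lower her weight slightly. So $\alpha^\circ$ is modest. It is therefore the least covering vector, the greatest modest vector, and the only vector with both properties. In any covering allocation at $\alpha^\circ$, each component of $H(\alpha^\circ)$ has an agent with $p(A_r)=e_r$, since otherwise its weights could be scaled down. Thus (\ref{eq:formula}) holds for $\alpha^\circ$.

\medskip
\noindent\emph{The allocation.}
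Root the trees at agents, and start from a covering allocation. Suppose that the price of $A_j$ exceeds $e_j$, and still does after the removal of any one tied good. By modesty, $j$ holds at least two tied goods, so one of them is her child. Pass it to one of its children. The allocation remains covering, and fewer tied goods are held by their parents. When the process stops, each $j$ has a set $T_j\subseteq A_j\cap\Gamma(j)$ with $|T_j|\le1$ and
\[
p(A_j\setminus T_j)\le e_j\le p(A_j).
\]
These inequalities certify that $\alpha^\circ$ is both modest and covering. So the proof of Lemma~\ref{lem:stable} applies with them in place of (\ref{eq:window}).

The rule selects this allocation at $\eps_0$ and deletes the bonus goods. With $\ell_i^\circ(\calI)=\lim_{\eps\to0^+}1/\alpha_i^\circ(\calI^\eps)$, we obtain from (\ref{eq:price}) that
\begin{equation}\label{eq:levelgoods}
\frac{v_i(A_j\setminus T_j)}{e_j}\ \le\ \ell_i^\circ(\calI)\ \le\ \frac{v_i(A_i)}{e_i}\qquad\text{for all }i,j.
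\end{equation}
Hence the allocation is $\EFo$. It is $\fPO$ by the argument for part (i) in Section~\ref{sec:mainproof}.

\medskip
\noindent\emph{Monotonicity.}
A covering allocation stays covering when a new item goes to a top bidder. It also stays covering when an agent and her bonus good are removed and her other items go to the remaining top bidders. Hence $\alpha_i^\circ(\calI'^\eps)\le\alpha_i^\circ(\calI^\eps)$ for small $\eps$, and $\ell_i^\circ(\calI')\ge\ell_i^\circ(\calI)$. Applying (\ref{eq:levelgoods}) in both instances gives the stated inequality.

\medskip
\noindent\emph{Computation.}
Use the variables $x_i=1/\alpha_i$. We seek the least $x$ with $\ul_i\le e_ix_i$ for all $i$. A good $t$ with $v_i(t)>0$ is excluded from $\ul_i$ exactly when $x_i\ge(v_i(t)/v_j(t))\,x_j$ for some $j\ne i$ with $v_j(t)>0$. Redefine $R(G)$ to require, for each $i$, some $g\in G_i$ with $x_i\ge g$ and $\ul_i\le e_ig$. The last condition is a lower bound on the total value of the excluded goods, so it is a test of the kind encoded in Lemma~\ref{lem:encode}.

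The proof of Lemma~\ref{lem:scaling} now applies to the vector $(1/\alpha_i^\circ)_i$. Lemma~\ref{lem:goods} and Theorem~\ref{thm:dim} answer its oracle calls. The initial covering allocation comes from the dynamic program of Lemma~\ref{lem:round}, choosing at each agent the recorded states of higher price.
\end{proof}

\end{document}
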